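\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}

\title{\bf A Short Consistency Proof for the Penalized Maximum Likelihood Estimator in Skew Normal Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of a skew normal mixture is unbounded. Jin, Xu, Zhu and Zhu (2016) proposed a penalized maximum likelihood estimator and gave a strong consistency theorem for every fitted order at least as large as the true one. We derive this theorem from one inequality, valid on the whole parameter space and proved by truncating the components and integrating by parts. No partition of the parameter space, covering argument or general consistency theorem is used, and less is required of the penalty. The original theorem tacitly assumes that the true mixing distribution is identifiable, which can fail. Our result also covers the non-identifiable case, and we determine exactly when that case occurs.
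\end{abstract}

\section{Introduction}

Finite skew normal mixtures describe populations made up of several asymmetric groups (Lin {\em et al.} 2007). Their components have the density of Azzalini (1985),
\[
f_{SN}(x;\theta)=\frac{2}{\sigma}\,\phi\Big(\frac{x-\mu}{\sigma}\Big)\Phi\Big(\lambda\frac{x-\mu}{\sigma}\Big),
\qquad \theta=(\mu,\sigma^2,\lambda)\in\Theta=\mathbb R\times(0,\infty)\times\mathbb R,
\]
with $\phi$ and $\Phi$ the standard normal density and distribution function. A mixture of order $p$ has density
\[
f(x;\Psi)=\sum_{k=1}^p\pi_kf_{SN}(x;\theta_k).
\]
The parameter $\Psi=(\pi_k,\theta_k)_{k\le p}$ ranges over the set $\Gamma$ given by $\pi_k\ge0$, $\sum_k\pi_k=1$ and $\theta_k\in\Theta$. The same letter denotes the mixing distribution, whose distribution function is $\Psi(\theta)=\sum_k\pi_kI(\theta_k\le\theta)$.

Let $X_1,X_2,\dots$ be independent with density $f_0=f(\cdot\,;\Psi_0)$, where $\Psi_0$ has exactly $p_0\le p$ atoms. If $p>p_0$, we place $\Psi_0$ in $\Gamma$ by repeating an atom with weight zero. For $p\ge2$ the log-likelihood $\ell_n(\Psi)=\sum_{i=1}^n\log f(X_i;\Psi)$ is unbounded, because a component can collapse onto an observation. The penalized maximum likelihood estimator (PMLE) therefore maximizes
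\begin{equation}\label{pl}
p\ell_n(\Psi)=\ell_n(\Psi)+p_n(\Psi),\qquad
p_n(\Psi)=\sum_{k=1}^pp_n(\sigma_k)+\sum_{k=1}^pp_n(\lambda_k),
\end{equation}
where $p_n(\sigma)$ and $p_n(\lambda)$ are separate penalties on scale and shape. The main result of Jin {\em et al.} (2016), their Theorem 3.4 for $p=p_0$ and Theorem 3.6 for $p>p_0$, says that for suitable penalties
\begin{equation}\label{near}
p\ell_n(\Psi_n)-p\ell_n(\Psi_0)\ge c>-\infty
\end{equation}
forces $\Psi_n\to\Psi_0$ almost surely. Any PMLE satisfies (\ref{near}) with $c=0$.

Their proof follows the one for normal mixtures by Chen {\em et al.} (2008), which Chen (2017) streamlined. A Bernstein-type lemma counts the observations in short intervals. The parameter space is then divided according to the number of small scales, the likelihood is dominated separately on each piece, and the remaining region is left to the theory of Wald (1949) and Kiefer and Wolfowitz (1956). Skew normal components add a further piece, on which a shape is large. Tanaka (2009), extending Ciuperca {\em et al.} (2003), treats location-scale mixtures of known order. He too uses a partition and finite coverings, together with the consistency theorem of Tanaka and Takemura (2006).

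We replace these steps by the single bound
\[
p\ell_n(\Psi)-p\ell_n(\Psi_0)\le-nH^2(\Psi)+o(n)\quad\text{uniformly on }\Gamma,
\]
where $H^2(\Psi)=\int\{\sqrt{f(x;\Psi)}-\sqrt{f_0(x)}\}^2dx$ is the squared Hellinger distance. To prove it, we cut each component off at height $n^4$ and add $1/n$ to the mixture. The cut affects at most one observation per component, and the penalty pays for that observation. The logarithm of the resulting function has total variation $O(\log n)$ whatever the parameters are, so its sample mean is uniformly close to its expectation. A deterministic subsequence argument then leads from densities to parameters.

Two of the ideas are borrowed. Adding a constant to the density, integrating its logarithm by parts and comparing with the Hellinger distance is the method of Pal {\em et al.} (2007, Section 3) for a single unimodal density. Tanaka (2009) used the fact that a very short interval holds at most one observation to offset collapsing components against a penalty. Arguments for unimodal densities do not apply directly to mixtures, whose level sets need not be intervals (Balabdaoui and Doss 2018). What we add is that both the truncation and the variation bound can be carried out one component at a time, so that all parameter values are treated alike.

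The statement of Jin {\em et al.} (2016) omits two hypotheses on which its proof relies: the shape penalty at $\Psi_0$ must be $o(n)$, and $\Psi_0$ must be identifiable. We show by examples that the statement is false if either is dropped, and we impose no other extra hypothesis.

Section 2 gives two elementary lemmas and the conditions on the penalty. Section 3 states the consistency theorem and then an explicit criterion for identifiability, which the consistency proof does not use. Section 4 concludes, and the theorems are proved in the Appendix.

\section{Preliminaries}

\subsection{Technical lemmas}

For $\theta\in\Theta$ the density $f_{SN}(\cdot\,;\theta)$ is real analytic. It is also unimodal, since $\phi$ and $\Phi$ are log-concave. For $\lambda=+\infty$ and $\lambda=-\infty$, let $f_{SN}$ denote the half-normal density $2\sigma^{-1}\phi((x-\mu)/\sigma)$ on $x>\mu$ and on $x<\mu$, respectively. From $2(1+z^2)\phi(z)\le4\phi(1)<1$ we get
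\begin{equation}\label{env}
f_{SN}(x;\theta)\le\frac{\sigma}{\sigma^2+(x-\mu)^2}\le\frac1\sigma .
\end{equation}
From $\Phi(z)+\Phi(-z)=1$ we get the familiar identity
\begin{equation}\label{mirror}
f_{SN}(x;\mu,\sigma^2,\lambda)+f_{SN}(x;\mu,\sigma^2,-\lambda)=2f_{SN}(x;\mu,\sigma^2,0),
\end{equation}
which also holds for $\lambda=\infty$ when $x\ne\mu$.

The true density has Gaussian tails, so $M=\sup f_0$ and $\int\sqrt{f_0}$ are finite. So is $K_0=\int f_0\log f_0$, because $\sqrt t\,|\log t|$ is bounded on $(0,M]$. Write $F$ and $F_n$ for the true and empirical distribution functions. The first lemma contains all the probability that we need.

\begin{lem}\label{sample}
Almost surely, $\ell_n(\Psi_0)=nK_0+o(n)$ and, for all large $n$,
\begin{equation}\label{good}
\sup_x|F_n(x)-F(x)|\le\sqrt{\frac{\log n}{n}},\qquad \min_{i<j\le n}|X_i-X_j|>n^{-4}.
\end{equation}
\end{lem}

\begin{proof}
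The first claim is the strong law of large numbers. The Dvoretzky--Kiefer--Wolfowitz inequality (Massart 1990) states that $P(\sup_x|F_n-F|>t)\le2e^{-2nt^2}$ for $t>0$. Hence the first inequality in (\ref{good}) fails with probability at most $2n^{-2}$. The second fails with probability at most $\binom n2\,2Mn^{-4}\le Mn^{-2}$. Apply the Borel--Cantelli lemma.
\end{proof}

The second lemma deals with shapes that tend to infinity.

\begin{lem}\label{half}
Let $(\mu_j,\sigma_j^2)$ be finitely many distinct pairs in $\mathbb R\times(0,\infty)$, and let $c_j^+,c_j^-$ be real. If
\[
\sum_j\big\{c_j^+f_{SN}(x;\mu_j,\sigma_j^2,+\infty)+c_j^-f_{SN}(x;\mu_j,\sigma_j^2,-\infty)\big\}
\]
agrees almost everywhere with a real analytic function on $\mathbb R$, then $c_j^+=c_j^-$ for all $j$.
\end{lem}

\begin{proof}
Let $\phi_j$ be the $N(\mu_j,\sigma_j^2)$ density. The analytic function equals $2\sum c_j^+\phi_j$ near $+\infty$ and $2\sum c_j^-\phi_j$ near $-\infty$, so it equals both everywhere. Thus $\sum(c_j^+-c_j^-)\phi_j\equiv0$. Distinct normal densities are linearly independent (cf.\ Teicher 1963): in a nontrivial relation, the term with the lexicographically largest $(\sigma_j,\mu_j)$ would dominate as $x\to\infty$.
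\end{proof}

\subsection{Choice of penalties}

Put $\log^+t=\max(0,\log t)$. We ask that the penalty be negligible at the true value, and that it pay for one observation per component:
\begin{itemize}
\item[\bf P1.] $p_n(\Psi_0)=o(n)$.
\item[\bf P2.] $\sup_{\Psi\in\Gamma}\big\{p_n(\Psi)+\sum_{k=1}^p\log^+(1/\sigma_k)\big\}\le o(n)$.
\end{itemize}
If the penalty depends on the data, these conditions are to hold almost surely. The additive form in (\ref{pl}) is not needed.

The conditions listed by Jin {\em et al.} (2016) for consistency are the following.
\begin{itemize}
\item[\bf C1.] $p_n(\sigma)=o(n)$ at each fixed $\sigma$, and $\sup_\sigma p_n(\sigma)\le o(n)$.
\item[\bf C2.] For large $n$, every $\sigma<n^{-1}\log n$ satisfies $p_n(\sigma)\le(\log n)^2\log\sigma$.
\item[\bf C3.] The shape penalty is continuous, $p_n(\lambda)\le p_n(0)=0$, and $p_n(\lambda)\to-\infty$ as $|\lambda|\to\infty$.
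\end{itemize}
They imply P2. Indeed, for large $n$ the sum $p_n(\sigma)+\log^+(1/\sigma)$ is at most $0$ when $\sigma<n^{-1}\log n$, by C2, and at most $o(n)+\log n$ otherwise, by C1. The shape penalty is nonpositive by C3.

Given C1 and C3, P1 says that $p_n(\lambda)=o(n)$ at the true shapes. Jin {\em et al.} (2016) use this when they assert $n^{-1}p\ell_n(\Psi_0)\to K_0$, and it corresponds to their requirement $b_n=o(n)$ on the tuning constant of the shape penalty. It cannot be omitted. Take $p=p_0=1$, true parameter $(0,1,1)$ and $p_n(\lambda)=-n^2\lambda^2$. At the wrong value $(0,1,0)$, the left side of (\ref{near}) is $n^2-O(n)$.

\medskip
\textit{Remark}. The coefficient $1$ of $\log^+(1/\sigma_k)$ in P2 cannot be lowered when $p\ge2$. With the penalty $-\kappa\sum_k\log^+(1/\sigma_k)$ and $\kappa<1$, taking $0<\pi_1<1$, $\mu_1=X_1$ and $\sigma_1\to0$ sends $p\ell_n$ to infinity. The corresponding coefficient is $(\log n)^2$ in C2 and $p$ in Tanaka (2009).

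\section{Strong Consistency of the Penalized MLE}

\subsection{Consistency when $p\ge p_0$}

The cases $p=p_0$ and $p>p_0$ both rest on the following inequality.

\begin{thm}\label{bound}
Under P1 and P2, almost surely,
\[
\sup_{\Psi\in\Gamma}\big\{p\ell_n(\Psi)-p\ell_n(\Psi_0)+nH^2(\Psi)\big\}\le o(n).
\]
\end{thm}

As in Jin {\em et al.} (2016), mixing distributions are compared through
\[
D(\Psi,\Psi')=\int_\Theta|\Psi(\theta)-\Psi'(\theta)|\,e^{-|\mu|-\sigma^2-|\lambda|}\,d\mu\,d\sigma^2\,d\lambda .
\]
Following Redner (1981), we collect the parameters that the data cannot tell from the truth in
\[
\Gamma_0=\{\Psi\in\Gamma:f(\cdot\,;\Psi)=f_0\}.
\]
We call $\Psi_0$ {\em identifiable} if every member of $\Gamma_0$ equals $\Psi_0$ as a distribution.

\begin{thm}\label{main}
Let $p_0\le p<\infty$ and assume P1 and P2. With probability one, every sequence $\Psi_n\in\Gamma$ such that
\begin{equation}\label{approx}
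p\ell_n(\Psi_n)-p\ell_n(\Psi_0)\ge-o(n)
\end{equation}
has the following properties.
\begin{itemize}
\item[(i)] $H(\Psi_n)\to0$ and $\inf_{\Psi\in\Gamma_0}D(\Psi_n,\Psi)\to0$.
\item[(ii)] If $\Psi_0$ is identifiable, then $D(\Psi_n,\Psi_0)\to0$ and $\Psi_n\to\Psi_0$ weakly on $\Theta$.
\item[(iii)] If $\Psi_0$ is identifiable and $p=p_0$, then after relabelling all weights, locations, scales and shapes of $\Psi_n$ converge to the true ones.
\end{itemize}
\end{thm}

Since (\ref{near}) implies (\ref{approx}), parts (iii) and (ii) give Theorems 3.4 and 3.6 of Jin {\em et al.} (2016), and in particular the strong consistency of any PMLE. Conditions P1 and P2 allow the shape penalty to vanish. That penalty helps to keep the maximizer finite in a given sample, but it plays no part in consistency.

\subsection{Identifiability of the true mixing distribution}

Identifiability is not automatic. Let $p=p_0=2$, write $\delta_\theta$ for a point mass, and take
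\[
\Psi_0=\tfrac34\delta_{(0,1,1)}+\tfrac14\delta_{(0,1,-1)},\qquad
\Psi'=\tfrac12\delta_{(0,1,1)}+\tfrac12\delta_{(0,1,0)} .
\]
By (\ref{mirror}) the two densities coincide, and C3 gives $p\ell_n(\Psi')\ge p\ell_n(\Psi_0)$. So the constant sequence $\Psi'$ satisfies (\ref{near}) and does not converge to $\Psi_0$.

More generally, every fixed $\Psi'\in\Gamma_0$ satisfies (\ref{near}) if the penalty stays bounded in $n$ at fixed parameters, as the one recommended by Jin {\em et al.} (2016) does. Theorem \ref{main} therefore gives their conclusion at every $\Psi_0$ for which their assertion is valid.

Identifiability of skew normal mixtures has been studied by Otiniano {\em et al.} (2015) and, for two components of which one is known, by Jain {\em et al.} (2019). The next result shows that (\ref{mirror}) is the only obstruction.

\begin{thm}\label{ident}
$\Psi_0$ is identifiable if and only if both of the following hold.
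\begin{itemize}
\item[(a)] Whenever two distinct atoms of $\Psi_0$ have the same $(\mu,\sigma^2)$, their shapes are nonzero and not opposite.
\item[(b)] Either $p=p_0$, or no atom of $\Psi_0$ has shape zero.
\end{itemize}
\end{thm}

For example, distinct pairs $(\mu,\sigma^2)$ suffice when $p=p_0$. If the true shapes are also nonzero, they suffice for every $p\ge p_0$.

\section{Conclusions}

Strong consistency of the PMLE follows, for all $p\ge p_0$ at once, from a uniform likelihood inequality and a passage to subsequences. The inequality uses only that the components are smooth, unimodal and bounded by $1/\sigma_k$, and that $f_0$ is bounded with an integrable square root. It therefore holds for other univariate mixtures with these properties, including normal mixtures. The integration by parts is one-dimensional, and we make no claim about multivariate mixtures.

\section*{Appendix}
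\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Theorem \ref{bound}}

\begin{proof}
Fix a sample sequence for which Lemma \ref{sample}, P1 and P2 hold, and let $n$ be so large that (\ref{good}) is true. For any $\Psi\in\Gamma$ put
\[
f=f(\cdot\,;\Psi),\qquad f_k=f_{SN}(\cdot\,;\theta_k),\qquad u_k=\pi_k\min(f_k,n^4),\qquad g=\frac1n+\sum_{k=1}^pu_k .
\]

{\em Truncation.} Since $\pi_kf_k=u_k\max(1,f_k/n^4)$, we have
\[
\log f\le\log g+\sum_{k=1}^p\log^+(f_k/n^4).
\]
The set $\{f_k>n^4\}$ is an interval by unimodality, and its length is at most $n^{-4}$ because $\int f_k=1$. By (\ref{good}) it contains at most one observation. As $f_k\le1/\sigma_k$, it follows that
\begin{equation}\label{a1}
\ell_n(\Psi)\le\sum_{i=1}^n\log g(X_i)+\sum_{k=1}^p\log^+(1/\sigma_k).
\end{equation}

{\em Integration by parts.} The function $\log g$ is bounded and locally Lipschitz. Since $g\ge n^{-1}+u_k$ for each $k$, almost everywhere
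\[
|(\log g)'|\le\sum_{k=1}^p\frac{|u_k'|}{n^{-1}+u_k}=\sum_{k=1}^p\big|\{\log(1+nu_k)\}'\big| .
\]
Each $\log(1+nu_k)$ rises and then falls within $[0,\log(1+n^5)]$, so $\int|(\log g)'|\le2p\log(1+n^5)$. By (\ref{good}),
\begin{equation}\label{a2}
\begin{split}
\sum_{i=1}^n\log g(X_i)-n\int f_0\log g&=-n\int(F_n-F)(\log g)'\\
&\le2p\sqrt{n\log n}\,\log(1+n^5).
\end{split}
\end{equation}

{\em The expectation.} From $\log t\le2(\sqrt t-1)$, $\sqrt g\le\sqrt f+n^{-1/2}$ and $H^2(\Psi)=2-2\int\sqrt{ff_0}$ we obtain
\begin{equation}\label{a3}
\begin{split}
n\int f_0\log g-nK_0&\le2n\Big(\int\sqrt{gf_0}-1\Big)\\
&\le-nH^2(\Psi)+2\sqrt n\int\sqrt{f_0}.
\end{split}
\end{equation}

Add (\ref{a1})--(\ref{a3}) and use $\ell_n(\Psi_0)=nK_0+o(n)$. This gives
\[
\ell_n(\Psi)-\ell_n(\Psi_0)\le-nH^2(\Psi)+\sum_{k=1}^p\log^+(1/\sigma_k)+o(n),
\]
with a remainder that does not depend on $\Psi$. Now add $p_n(\Psi)-p_n(\Psi_0)$ to both sides and apply P1 and P2.
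\end{proof}

\subsection*{Proof of Theorem \ref{main}}

\begin{proof}
On the event of Theorem \ref{bound}, (\ref{approx}) gives $H(\Psi_n)\to0$. For the other claims it suffices to show that every subsequence has a further subsequence along which they hold. Write $\Psi_n=(\pi_{nk},\theta_{nk})_{k\le p}$. We may thus assume that, for each $k$,
\[
\pi_{nk}\to\pi_k,\qquad\theta_{nk}\to\theta_k\in[-\infty,\infty]\times[0,\infty]\times[-\infty,\infty].
\]

Let $J=\{k:|\mu_k|<\infty,\ 0<\sigma_k<\infty\}$. For $x\ne\mu_k$, the value $f_{SN}(x;\theta_{nk})$ tends to $f_{SN}(x;\theta_k)$ if $k\in J$, and to $0$ otherwise, by (\ref{env}). Fatou's lemma applied to $H^2(\Psi_n)\to0$ yields
\begin{equation}\label{a4}
\sum_{k\in J}\pi_kf_{SN}(x;\theta_k)=f_0(x)\quad\text{almost everywhere}.
\end{equation}
Integrating shows that $\pi_k=0$ for $k\notin J$. Put $\Psi^*(\theta)=\sum_{k\in J}\pi_kI(\theta_k\le\theta)$, a mixing distribution that may have infinite shapes. Then $\Psi_n(\theta)\to\Psi^*(\theta)$ for almost every $\theta\in\Theta$, so $D(\Psi_n,\Psi^*)\to0$ by dominated convergence.

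In (\ref{a4}), $f_0$ and the terms with finite shape are analytic. By Lemma \ref{half}, $\Psi^*$ gives equal mass to $(\mu,\sigma^2,+\infty)$ and $(\mu,\sigma^2,-\infty)$ for every $(\mu,\sigma^2)$. For $L>0$, form $\Psi^L$ from $\Psi^*$ by changing the shapes $\pm\infty$ to $\pm L$. By (\ref{mirror}) the density is unchanged, so $\Psi^L\in\Gamma_0$. Dominated convergence gives $D(\Psi^L,\Psi^*)\to0$ as $L\to\infty$, and (i) follows from the triangle inequality.

If $\Psi_0$ is identifiable, then $\Psi^L=\Psi_0$ for every $L$. Taking $L$ larger than the absolute values of all true shapes shows that $\Psi^*$ has no mass at infinite shapes. Hence $\Psi^*=\Psi_0$. All weights converge, and the atoms with positive limiting weight converge in $\Theta$, which proves (ii). If also $p=p_0$, the $p$ pairs $(\pi_k,\theta_k)$ must account for the $p$ distinct atoms of $\Psi_0$. They are therefore the true pairs in some order, which proves (iii).
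\end{proof}

\subsection*{Proof of Theorem \ref{ident}}

\begin{proof}
We first show that the densities $f_{SN}(\cdot\,;\theta)$ with $0\le\lambda<\infty$ are linearly independent. If $U,V$ are independent standard normal variables, then $f_{SN}(\cdot\,;\theta)$ is the density of
\[
\mu+a|U|+\sqrt v\,V,\qquad a=\frac{\sigma\lambda}{\sqrt{1+\lambda^2}},\quad v=\frac{\sigma^2}{1+\lambda^2}
\]
(Henze 1986). The map $\theta\mapsto(\mu,a,v)$ is a bijection from $\Theta$ to $\mathbb R^2\times(0,\infty)$.

Suppose that $\sum_jc_jf_{SN}(\cdot\,;\theta_j)=0$ is a nonempty finite relation with distinct $\theta_j$, all $\lambda_j\ge0$ and all $c_j\ne0$. Let $v_*=\min_jv_j$. Dividing the characteristic functions by $e^{-v_*t^2/2}$ gives $\sum_jc_jQ_j=0$, where $Q_j$ is the law of $\mu_j+a_j|U|+\sqrt{v_j-v_*}\,V$. If $v_j>v_*$, then $Q_j$ is skew normal with finite shape and has an analytic density. The $Q_j$ with $v_j=v_*$ are distinct, and each is a point mass ($a_j=0$) or a half-normal law of shape $+\infty$ ($a_j>0$). A point mass could not be cancelled by the other terms, so all are half-normal. Lemma \ref{half} then makes their coefficients zero, a contradiction.

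Call the set of $\theta$ with a given $(\mu,\sigma^2)$ a {\em fibre}. Put $\bar\theta=(\mu,\sigma^2,-\lambda)$, and let $\Psi\{\theta\}$ be the mass at $\theta$. If $\Psi$ has mass $w$ on a fibre and $d(\theta)=\Psi\{\theta\}-\Psi\{\bar\theta\}$, then by (\ref{mirror}) that fibre contributes
\[
\sum_{\lambda>0}d(\theta)f_{SN}(x;\theta)+\Big\{w-\sum_{\lambda>0}d(\theta)\Big\}f_{SN}(x;\mu,\sigma^2,0)
\]
to $f(x;\Psi)$. By linear independence, every $\Psi\in\Gamma_0$ has the same fibre masses and the same differences $d(\theta)$ as $\Psi_0$.

{\em Sufficiency.} Assume (a) and (b), and let $\Psi\in\Gamma_0$. If $\theta$ is an atom of $\Psi_0$ with nonzero shape, then $\Psi_0\{\bar\theta\}=0$ by (a), so $\Psi\{\theta\}\ge d(\theta)=\Psi_0\{\theta\}$. Since the fibre masses agree, $\Psi=\Psi_0$ on every fibre that has no true atom of shape zero. If other fibres remain, then $p=p_0$ by (b), and each of them contains exactly one true atom by (a). As $\Psi$ has positive mass on each and at most $p_0$ atoms in all, it too has exactly one atom in each. That atom has shape zero because $d$ vanishes on the fibre. Hence $\Psi=\Psi_0$.

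{\em Necessity.} If (a) or (b) fails, one of the following changes can be made within a fibre.
\begin{itemize}
\item If there are atoms of shapes $\lambda\ne0$ and $-\lambda$, move the smaller of their two weights from each of them to shape $0$.
\item If there are atoms of shapes $0$ and $\lambda\ne0$, divide the weight at $0$ equally between $\pm\lambda$.
\item If $p>p_0$ and there is an atom of shape $0$, divide its weight equally between $\pm1$.
\end{itemize}
Each change alters the mixing distribution and, by (\ref{mirror}), preserves the density. The first two do not increase the number of atoms, and the third increases it by at most one. The result therefore lies in $\Gamma_0$, and $\Psi_0$ is not identifiable.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Azzalini, A. (1985). A class of distributions which includes the normal ones. {\em Scand. J. Statist.} 12, 171--178.

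Balabdaoui, F. and Doss, C. R. (2018). Inference for a two-component mixture of symmetric distributions under log-concavity. {\em Bernoulli} 24, 1053--1071. arXiv:1411.4708.

Chen, J. (2017). Consistency of the MLE under mixture models. {\em Statist. Sci.} 32, 47--63. arXiv:1607.01251.

Chen, J., Tan, X. and Zhang, R. (2008). Inference for normal mixtures in mean and variance. {\em Statist. Sinica} 18, 443--465.

Ciuperca, G., Ridolfi, A. and Idier, J. (2003). Penalized maximum likelihood estimator for normal mixtures. {\em Scand. J. Statist.} 30, 45--59.

Henze, N. (1986). A probabilistic representation of the `skew-normal' distribution. {\em Scand. J. Statist.} 13, 271--275.

Jain, S., Levine, M., Radivojac, P. and Trosset, M. W. (2019). Identifiability of two-component skew normal mixtures with one known component. {\em Scand. J. Statist.} 46. arXiv:1801.00038.

Jin, L., Xu, W., Zhu, L. and Zhu, L. (2016). Penalized maximum likelihood estimator for skew normal mixtures. arXiv:1608.01513. Our comments and theorem numbers refer to this version. A version in Chinese appeared in {\em Sci. Sin. Math.} 49 (2019), 1225--1250.

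Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\em Ann. Math. Statist.} 27, 887--906.

Lin, T. I., Lee, J. C. and Yen, S. Y. (2007). Finite mixture modelling using the skew normal distribution. {\em Statist. Sinica} 17, 909--927.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\em Ann. Probab.} 18, 1269--1283.

Otiniano, C. E. G., Rathie, P. N. and Ozelim, L. C. S. M. (2015). On the identifiability of finite mixture of skew-normal and skew-$t$ distributions. {\em Statist. Probab. Lett.} 106, 103--108.

Pal, J. K., Woodroofe, M. and Meyer, M. (2007). Estimating a Polya frequency function$_2$. {\em IMS Lecture Notes Monogr. Ser.} 54, 239--249. arXiv:0708.1064.

Redner, R. (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. {\em Ann. Statist.} 9, 225--228.

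Tanaka, K. (2009). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters. {\em Scand. J. Statist.} 36, 171--184. arXiv:0710.2183.

Tanaka, K. and Takemura, A. (2006). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small. {\em Bernoulli} 12, 1003--1017.

Teicher, H. (1963). Identifiability of finite mixtures. {\em Ann. Math. Statist.} 34, 1265--1269.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. {\em Ann. Math. Statist.} 20, 595--601.

}

\end{document}
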